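\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{pb}{Problem}
\newtheorem{rmk}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sk}[1]{[#1]^{\times}}

\title{Attitude Synchronization on $SO(3)$ From Vector Measurements Beyond Trees: Sharp Graph Conditions for Dominant and for Isotropic Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies four distributed attitude synchronization laws that use body-frame measurements of common, unknown inertial vectors. Boughellaba, Berkane and Tayebi proved almost global asymptotic stability for these laws on trees. We analyze the same laws on fixed, connected, undirected graphs with cycles. Let $\kappa$ be the blockwise Laplacian condition number of the graph, which equals $1$ for a tree. If the gain of one vector exceeds $4\kappa$ times the sum of the others, the leaderless kinematic law synchronizes almost globally if and only if the Kuramoto model on the circle does so on the same graph. All four laws are almost globally stabilizing in three cases: $\kappa<2$ with one gain at least eight times the sum of the others, $\kappa<9/5$ with isotropically weighted vectors, and $\kappa<3/2$ with arbitrary positive gains. The constants $2$ and $9/5$ are optimal, and the third case covers almost all graphs. In the same cases, the leaderless torque with relative damping only synchronizes almost globally to a uniformly rotating attitude.
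\end{abstract}

\section{Introduction}
Spacecraft formations and teams of aerial vehicles often need to agree on an orientation. Their sensors usually deliver a few directions, such as gravity and the magnetic field, expressed in the body frame. The simplest distributed controller adds up weighted cross products of the directions seen by neighboring agents. Since $SO(3)$ is not simply connected, this controller can become stuck on a network with cycles. It is therefore important to know on which networks it succeeds.

Boughellaba, Berkane and Tayebi \cite{BBT} proved almost global asymptotic stability for its leaderless and leader--follower versions, at the kinematic and dynamic levels. They require the graph to be a tree and the weight matrices to have distinct eigenvalues. For synchronization to a rotating attitude, their result is local. The hybrid schemes of \cite{BT}, the leader--follower scheme of \cite{LFT} and the recent velocity-free schemes of \cite{ABT} are also set on trees. For isotropic weights, complete graphs have no undesired stable equilibria \cite{SS}, whereas long cycles do \cite{DeV,Mar}. General graphs have been handled by changing the controller: by exchanging auxiliary variables \cite{SS}, by reshaping the potential \cite{TAV}, or by combining a protocol on the sphere with a specially designed one on the circle \cite{MTG}.

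Much more is known about the Kuramoto model on the circle; see, \textit{e.g.}, \cite{McR,LZ,WB,CGM}. Rakoto Endor and Waldspurger \cite{REW} showed that a Laplacian condition number below $2$ excludes undesired local minima. McRae \cite{McR} added diagonal preconditioning and showed that the constant $2$ is optimal for unweighted graphs. The corresponding results for matrix-valued states \cite{MB,Ling1,Ling2} concern relaxations with additional columns, which a rigid body does not have.

We keep the control laws of \cite{BBT} and remove the tree assumption. The contributions are the following.
\begin{enumerate}
\item For every connected graph, and under an explicit dominance condition on one gain, the leaderless kinematic law is almost globally stabilizing \emph{exactly} when the graph synchronizes on the circle (Theorem~\ref{t1}).
\item We find the optimal condition number threshold for all four laws in two regimes. It is $2$ for a dominant gain and $9/5$ for isotropic weights. For arbitrary gains, $3/2$ suffices (Theorems~\ref{t2}--\ref{t4} and Proposition~\ref{p1}). Since trees have condition number $1$, this contains the almost global stability theorems of \cite{BBT}, without their eigenvalue assumptions.
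\item Under the same conditions, synchronization to a rotating attitude is almost global (Theorem~\ref{t3}). This improves on \cite[Prop.~1]{BBT} even for trees.
\end{enumerate}

Several ideas are borrowed. The splitting of an attitude into a direction and an angle, and the variations used on the sphere, come from \cite{MTG}. The variations $B-XB^\top X$ come from \cite{MB}, and the use of condition numbers from \cite{Ling1,REW,McR}. The convergence argument for the torque laws adapts \cite{HJ}.

Sections~\ref{s2} and~\ref{s3} fix the notation and the problems. Sections~\ref{s4} and~\ref{s5} state the leaderless and leader--follower results. Section~\ref{s6} gives examples and Section~\ref{s7} concludes. The main proofs are in the appendices.

\section{Preliminaries}\label{s2}
\subsection{Notations}
The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$, and $\sk{x}y=x\times y$. The rotation by $\theta$ about $v$ is $\mathcal R(\theta,v)$. For $B\in\mathbb R^{3\times3}$, let $\cof B$ be the cofactor matrix, and put
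\[
\sym B=\tfrac12(B+B^\top),\quad \sk{\psi(B)}=\tfrac12(B-B^\top),\quad B^\circ=\sym B-\tfrac13\tr(B)I,\quad \hat B=\tr(B)I-B.
\]
For $A\succeq0$ we write $\langle B,C\rangle_A=\tr(BAC^\top)$. Inner products and norms without a subscript are Euclidean.

A \emph{second-order critical point} (SOCP) of a function is a critical point with positive semidefinite Hessian. A nonnegative function is \emph{benign} if it vanishes at all its SOCPs. A closed invariant set is \emph{almost globally asymptotically stable} (AGAS) if it is asymptotically stable and attracts all initial conditions outside a null set.

\subsection{Graph Theory}
Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a fixed, connected, undirected, unweighted graph on $N\ge2$ vertices, with neighbor sets $\mathcal N_i$ and Laplacian $\mathcal L$. For a positive probability vector $\pi$ on $\mathcal V$, let $\kappa(\mathcal G,\pi)$ be the ratio of the largest to the smallest nonzero eigenvalue of $\diag(\pi)^{-1}\mathcal L$. Uniform $\pi$ gives the condition number of $\mathcal L$. Taking $\pi$ proportional to the degrees gives that of the normalized Laplacian.

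A \emph{block} is a maximal $2$-connected subgraph or a bridge. Define
\[
\kappa(\mathcal G):=\max_{\text{blocks }\mathcal B}\ \inf_\pi\ \kappa(\mathcal B,\pi)\ \ge 1 .
\]
A function on a block extends to $\mathcal V$ by giving each vertex the value at the nearest vertex of the block. The extension is constant across every edge outside the block. Comparing Rayleigh quotients of such extensions shows that $\kappa(\mathcal G)\le\kappa(\mathcal G,\pi)$ for every $\pi$.

The Kuramoto model on $\mathcal G$ and its energy are
\begin{equation}\label{kur}
\dot\theta_i=\sum_{j\in\mathcal N_i}\sin(\theta_j-\theta_i),\qquad
V_{\mathrm c}(\theta)=\sum_{\{i,j\}\in\mathcal E}\big(1-\cos(\theta_i-\theta_j)\big).
\end{equation}
We say that $\mathcal G$ \emph{synchronizes on the circle} if $V_{\mathrm c}\to0$ along almost every solution of \eqref{kur}.

\section{Problem Statement}\label{s3}
Agent $i$ has attitude $R_i\in SO(3)$, angular velocity $\omega_i$ and inertia $J_i=J_i^\top\succ0$, with
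\begin{equation}\label{plant}
\dot R_i=R_i\sk{\omega_i},\qquad J_i\dot\omega_i=-\sk{\omega_i}J_i\omega_i+\tau_i .
\end{equation}
It measures $\omega_i$ and $b^i_\ell=R_i^\top a_\ell$, $\ell=1,\dots,n$. The unit vectors $a_\ell$ are constant, unknown and not all collinear. In the leader--follower case, agent $1$ also knows $b^r_\ell=R_r^\top a_\ell$ for a constant $R_r\in SO(3)$. Put
\[
\phi_i=\frac{k_R}{2}\sum_{j\in\mathcal N_i}\sum_{\ell}\rho_\ell\,(b^j_\ell\times b^i_\ell)+\frac{k_i}{2}\sum_\ell\bar\rho_\ell\,(b^r_\ell\times b^i_\ell),
\]
where $k_R,\rho_\ell,\bar\rho_\ell>0$ and $k_i=0$ for $i\ge2$. The laws of \cite{BBT} are
\begin{align}
\omega_i&=\phi_i &&\text{(kinematic level)},\label{kin}\\
\tau_i&=\sk{\omega_i}J_i\omega_i+\phi_i-k_\omega\omega_i-\bar k_\omega\sum_{j\in\mathcal N_i}(\omega_i-\omega_j)&&\text{(dynamic level)}.\label{dyn}
\end{align}
They are leaderless if $k_1=0$ and leader--follower if $k_1>0$. Let $\mathcal A=\{R\in SO(3)^N:R_1=\dots=R_N\}$.

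\begin{pb}[Kinematics]
For $k_1=0$, find the graphs and gains for which \eqref{kin} makes $\mathcal A$ AGAS.
\end{pb}
\begin{pb}[Dynamics]
For $k_1=0$, find conditions under which \eqref{dyn} synchronizes almost globally, either at rest or in rotation.
\end{pb}
\begin{pb}[Reference]
For $k_1>0$, find conditions under which \eqref{kin} and \eqref{dyn} steer all attitudes to $R_r$ almost globally.
\end{pb}

The analysis uses the weight matrix and the potential
\[
A=\sum_\ell\rho_\ell a_\ell a_\ell^\top,\qquad V(R)=\sum_{\{i,j\}\in\mathcal E}\tr\big(A(I-R_jR_i^\top)\big).
\]
The eigenvalues of $A$ are $\lambda_1\ge\lambda_2\ge\lambda_3\ge0$, with $\lambda_2>0$. They need not be distinct. The zero set of $V$ is $\mathcal A$.

\section{Leaderless Distributed Attitude Synchronization}\label{s4}
In this section $k_1=0$.

\subsection{Synchronization at the kinematic level}
Let $a_\star$ be a unit eigenvector of $A$ for $\lambda_1$, and let
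\[
\mathcal P=\{R\in SO(3)^N: R_1^\top a_\star=\dots=R_N^\top a_\star\}.
\]
On $\mathcal P$, the attitudes differ only by rotations about one axis.

\begin{thm}\label{t1}
Let $\mathcal G$ be any connected graph, and suppose that
\begin{equation}\label{dom}
\lambda_1>4\,\kappa(\mathcal G)\,(\lambda_2+\lambda_3).
\end{equation}
Under the law \eqref{kin}, the following statements hold.
\begin{enumerate}[i)]
\item Every solution converges to an equilibrium, and every equilibrium outside $\mathcal P$ is unstable.
\item $V$ is benign if and only if $V_{\mathrm c}$ is benign.
\item $\mathcal A$ is AGAS if and only if $\mathcal G$ synchronizes on the circle.
\end{enumerate}
\end{thm}
\begin{proof} See Appendix~\ref{a1}. \end{proof}

Since $\lambda_1\ge\rho_1$ and $\tr A=\sum_\ell\rho_\ell$, condition \eqref{dom} holds whenever $\rho_1>4\kappa(\mathcal G)\sum_{\ell\ge2}\rho_\ell$. It can thus be enforced without knowing the $a_\ell$. Item iii) needs no nondegeneracy assumption on the equilibria. In the next result, the conditions on the gains do not depend on the graph.

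\begin{thm}\label{t2}
The potential $V$ is benign, and $\mathcal A$ is AGAS under \eqref{kin}, in each of the following cases:
\begin{enumerate}[(a)]
\item $\kappa(\mathcal G)<3/2$, with arbitrary gains $\rho_\ell>0$;
\item $\kappa(\mathcal G)<9/5$, and $A$ is a multiple of $I$;
\item $\kappa(\mathcal G)<2$, and $\lambda_1\ge8(\lambda_2+\lambda_3)$, which holds if $\rho_1\ge8\sum_{\ell\ge2}\rho_\ell$.
\end{enumerate}
\end{thm}
\begin{proof} See Appendix~\ref{a2}. \end{proof}

Case (b) is the standard chordal consensus flow on $SO(3)$. It arises, for instance, when each agent builds an orthonormal triad from two of its measurements and weights the three vectors equally.

To state the converse, call an open set $\mathcal O\subset SO(3)^N$ a \emph{trap} if it is invariant under common rotations $R_i\mapsto R_iQ$, its closure misses $\mathcal A$, and $\inf_{\mathcal O}V<\min_{\partial\mathcal O}V$. Since $V$ does not increase along \eqref{kin}, a trap confines an open set of solutions. In that case $\mathcal A$ is not AGAS.

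\begin{pro}\label{p1}
The constants in cases (b) and (c) are optimal:
\begin{enumerate}[i)]
\item For every $\kappa_0>2$, there is a connected graph with $\kappa(\mathcal G)<\kappa_0$ on which $V$ has a trap for every choice of vectors and gains. Every cycle of length at least $5$ also has a trap for every such choice.
\item For every $\kappa_0>9/5$, there is a connected graph with $\kappa(\mathcal G)<\kappa_0$ on which $V$ has a trap for all $A$ in a neighborhood of $I$.
\end{enumerate}
\end{pro}
\begin{proof} See Appendix~\ref{a3}. \end{proof}

\begin{rmk}
Take $\kappa_0=2$ in item ii). On the resulting graph, balanced gains fail and a dominant gain succeeds. By Theorems~\ref{t1} and~\ref{t2}(c), this graph synchronizes on the circle. Hence the equivalence in Theorem~\ref{t1} is false without a condition on the gains. We do not claim that the factors $4$ and $8$ are optimal.
\end{rmk}

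\subsection{Synchronization at the dynamic level}
Let $k_\omega,\bar k_\omega\ge0$ be not both zero. If $k_\omega>0$, put $\Omega=0$ and $\bar{\mathcal A}=\mathcal A\times\{0\}$. If $k_\omega=0$, put
\[
\Omega=\Big(\sum_iJ_i\Big)^{-1}\sum_iJ_i\omega_i(0),\qquad \bar{\mathcal A}=\mathcal A\times\{\omega:\omega_1=\dots=\omega_N\}.
\]

\begin{thm}\label{t3}
Consider \eqref{plant} under the torque \eqref{dyn}.
\begin{enumerate}[i)]
\item Along every solution, $\omega_i\to\Omega$ and $R_i(t)e^{-t\sk{\Omega}}\to P_i^*$, where $P^*$ is a critical point of $V$. The convergence is exponential if $P^*\in\mathcal A$.
\item If $V$ is benign, then $\bar{\mathcal A}$ is AGAS. This applies in the three cases of Theorem~\ref{t2}, and also when \eqref{dom} holds and $V_{\mathrm c}$ is benign.
\item If $V$ has a trap, then $\bar{\mathcal A}$ is not AGAS.
\end{enumerate}
\end{thm}
\begin{proof} See Appendix~\ref{a4}. \end{proof}

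For $k_\omega=0$, item ii) removes the bound on the initial energy required in \cite[Prop.~1]{BBT}, at the cost of a null set of initial conditions.

\section{Leader--Follower Distributed Attitude Synchronization}\label{s5}
The same conditions suffice when a single agent knows the reference.

\begin{thm}\label{t4}
Let $k_1>0$, $k_\omega>0$ and $\bar k_\omega\ge0$, and let the gains $\bar\rho_\ell>0$ be arbitrary. If $V$ is benign, in particular in the three cases of Theorem~\ref{t2}, then:
\begin{enumerate}[i)]
\item the point $R_1=\dots=R_N=R_r$ is AGAS under \eqref{kin};
\item the point $R_1=\dots=R_N=R_r$, $\omega=0$ is AGAS under \eqref{dyn}.
\end{enumerate}
If $V$ has a trap, both conclusions fail.
\end{thm}
\begin{proof} See Appendix~\ref{a4}. \end{proof}

By Proposition~\ref{p1}, the thresholds $9/5$ and $2$ are therefore optimal for all four laws.

\section{Examples}\label{s6}
\begin{cor}
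The following graphs have $\kappa(\mathcal G)<3/2$, so the almost global conclusions of Theorems~\ref{t2}--\ref{t4} hold on them for all gains $\rho_\ell>0$:
\begin{enumerate}[i)]
\item connected graphs whose blocks are complete, including trees;
\item graphs of minimum degree at least $\frac56(N-1)$;
\item with probability tending to $1$, the random graph obtained by adding uniformly random edges until it first becomes connected.
\end{enumerate}
Moreover, for any $p=p(N)$, the probability that the Erd\H{o}s--R\'enyi graph $G(N,p)$ is connected and has $\kappa\ge3/2$ tends to $0$.
\end{cor}
\begin{proof}
A complete graph has a single nonzero Laplacian eigenvalue. In case ii), the complement has maximum degree less than $N/6$, so its Laplacian has norm less than $N/3$. The nonzero eigenvalues of $\mathcal L$ then lie in $(2N/3,N]$. By \cite[Thms.~1.1 and~1.3]{HKP}, with probability tending to $1$ all nonzero normalized Laplacian eigenvalues are $1+o(1)$, both in case iii) and for the giant component of $G(N,p)$ with $p\ge\frac34\log N/N$. For smaller $p$, the graph is disconnected with probability tending to $1$.
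\end{proof}

Taking $p=1/2$ shows that almost all graphs are covered. Under \eqref{dom}, Theorem~\ref{t1} also transfers results on the circle to the leaderless law \eqref{kin}, in both directions. For example, the law succeeds on all connected threshold graphs \cite{WB}. With probability tending to $1$, it fails on random $3$-regular graphs \cite{CGM}.

\section{Conclusions}\label{s7}
The laws of \cite{BBT} work far beyond trees. With a sufficiently dominant gain, the leaderless kinematic law succeeds on exactly the graphs that synchronize on the circle. For all four laws, the optimal condition number threshold is $2$ for a dominant gain and $9/5$ for isotropic weights. Two questions remain open. The best threshold valid for all gains at once lies in $[3/2,9/5]$, but we have not determined it. We have also not proved the equivalence of Theorem~\ref{t1}\,iii) for the torque or leader--follower laws.

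\appendices
\section{Auxiliary Results}\label{a0}
We use three published facts.
\begin{enumerate}[(F1)]
\item \cite{Loj} Let $U$ be real analytic on a compact analytic Riemannian manifold, and let $U_\infty\in\mathbb R$. There are $C>0$ and $\vartheta\in[\frac12,1)$ such that $|U-U_\infty|^\vartheta\le C\|\nabla U\|$ wherever $|U-U_\infty|$ is small enough. Every solution of the gradient flow converges to a point.
\item \cite[Thm.~2]{Lee} For a $C^1$ diffeomorphism of a manifold, the points whose iterates converge to a fixed point with an eigenvalue of modulus greater than $1$ form a null set.
\item \cite[Sec.~5.1, reduction theorem]{SSTC} Consider an equilibrium of a smooth vector field with no eigenvalue in the open right half-plane. There are local $C^1$ coordinates $(c,\zeta)$, whose differential at the equilibrium is the splitting into center and stable subspaces, in which $\dot c=f(c)$ and $\dot\zeta=B(c,\zeta)\zeta$. Here $B$ is continuous and $B(0,0)$ is Hurwitz.
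\end{enumerate}

Put $X_i=R_i^\top$, so that $V=\frac12\sum_{\mathcal E}\|X_i-X_j\|_A^2$. For $P,Q\in SO(3)$, the change of frames $X_i\mapsto PX_iQ$, $a_\ell\mapsto Q^\top a_\ell$ preserves $V$.

\begin{lem}\label{l1}
For $k_1=0$, the set $\mathcal A$ is asymptotically stable under \eqref{kin}. Every solution converges to a critical point of $V$, and almost every solution converges to a SOCP. The last sentence also holds for \eqref{kur} and $V_{\mathrm c}$.
\end{lem}
\begin{proof}
Since $\dot b^i_\ell=b^i_\ell\times\omega_i$, we have $\frac{k_R}2\dot V=-\sum_i\phi_i^\top\omega_i$ for any $\omega$. Thus \eqref{kin} is the gradient flow of $\frac{k_R}2V$. On $\mathcal A$, the second derivative of $V$ along $e^{t\sk{\xi_i}}X_i$ is $\sum_{\mathcal E}\sum_\ell\rho_\ell\|(\xi_i-\xi_j)\times b^i_\ell\|^2$. It vanishes only for constant $\xi$, so $\mathcal A$ is a nondegenerate manifold of minima. The remaining claims follow from (F1), and from (F2) applied to the time-one map.
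\end{proof}

A variation $e^{t\sk{\xi_i}}X_i$ on a block, extended to $\mathcal V$ as in Section~\ref{s2}, changes only the terms of $V$ belonging to that block. Hence critical points and SOCPs of $V$ restrict to critical points and SOCPs of the potential of each block. The same holds for $V_{\mathrm c}$.

Fix a block $\mathcal B$ and a vector $\pi$, and write $\kappa=\kappa(\mathcal B,\pi)$. Let $\nu$ be the largest eigenvalue of $\diag(\pi)^{-1}\mathcal L_{\mathcal B}$, and put $K=I-\nu^{-1}\diag(\pi)^{-1}\mathcal L_{\mathcal B}$. This matrix is self-adjoint in $L^2(\pi)$. It fixes constants, and its other eigenvalues lie in $[0,1-1/\kappa]$. Its off-diagonal entries are nonnegative, and so are its diagonal entries because $K$ is positive semidefinite.

Draw a pair $(i,j)$ with probability $\pi_iK_{ij}$. This law is symmetric, has marginals $\pi$, and gives mass $1/\nu$ to each oriented edge. For a function on the vertices, write $f=f_i$ and $f'=f_j$. For vector-valued $f$ and any positive semidefinite inner product, the spectrum of $K$ gives
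\begin{equation}\label{K}
\|\E f\|^2\le\E\langle f,f'\rangle\le\|\E f\|^2+\Big(1-\frac1\kappa\Big)\Var f,
\end{equation}
where $\Var f=\E\|f-\E f\|^2$. The upper bound is equivalent to $\Var f\le\frac\kappa2\E\|f-f'\|^2$.

\begin{lem}\label{l2}
At a SOCP of $V$, the matrices $G_i=A(KX)_i^\top X_i$ are symmetric and $\hat G_i\succeq0$. For all vectors $w_i\in\mathbb R^3$,
\begin{align}
\E\langle X\sk w,X'\rangle_A&=0,\label{first}\\
\E\, w^\top\hat Gw&\ge\E\langle X\sk w,X'\sk{w'}\rangle_A.\label{second}
\end{align}
\end{lem}
\begin{proof}
The potential of the block is $\frac\nu2(\tr A-\E\langle X,X'\rangle_A)$. Differentiate it along $X_ie^{t\sk{w_i}}$. The first derivative gives \eqref{first}, that is, $\E\tr(\sk wG)=0$, so each $G_i$ is symmetric. The second derivative and $\tr((\sk w)^2G)=-w^\top\hat Gw$ give \eqref{second}. Its right side is nonnegative by \eqref{K}. Taking $w$ supported at one vertex gives $\hat G_i\succeq0$.
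\end{proof}

\section{Proof of Theorem \ref{t1}}\label{a1}
Choose frames with $A=\diag(\lambda_1,\lambda_2,\lambda_3)$, and let $x_i,y_i,z_i$ be the columns of $X_i$. Then $\mathcal P=\{x_1=\dots=x_N\}$. Put $\epsilon=(\lambda_2+\lambda_3)/\lambda_1$. On each block, choose $\pi$ such that $\kappa\epsilon<1/4$.

\emph{Step 1: every SOCP lies in $\mathcal P$.} Work on one block. Put
\[
\delta=1-x^\top x',\quad D=\E\delta,\quad m=\E x,\quad v=1-\|m\|^2,\quad \beta=\lambda_2y^\top y'+\lambda_3z^\top z'.
\]
By \eqref{K}, $v\le\kappa D$. For a constant $\xi\in\mathbb R^3$ and $w=e_1\times X^\top\xi$, the columns of $X\sk w$ are
\[
\xi-(\xi^\top x)x,\qquad-(\xi^\top y)x,\qquad-(\xi^\top z)x.
\]
Sum \eqref{second} over $\xi=e_1,e_2,e_3$. Since $\sum ww^\top=I-e_1e_1^\top$, the left side is $\E(\tr G+G_{11})$. We obtain
\[
\E[2\lambda_1(1-\delta)+\beta]\ge\E[\lambda_1(1+(1-\delta)^2)+(1-\delta)\beta].
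\]
Thus $\E\delta^2\le\E[\delta\beta]/\lambda_1\le\epsilon D$. Since $D^2\le\E\delta^2$, it follows that $D\le\epsilon$ and $v\le\kappa\epsilon$.

Next use \eqref{first} with $\xi=m$. Because $\E x'=\E x$, it reads
\[
\lambda_1\E[\delta\, m^\top x]=\lambda_2\E[(m^\top y)(x^\top y')]+\lambda_3\E[(m^\top z)(x^\top z')].
\]
Here $|x^\top y'|=|(x-x')^\top y'|\le\sqrt{2\delta}$, and $\E(m^\top y)^2\le\|m\|^2-\E(m^\top x)^2\le\|m\|^2v$. The same bounds hold for $z$. By the Cauchy--Schwarz inequality,
\[
\|m\|^2D=\E[\delta\, m^\top x]-\E[\delta\, m^\top(x-m)]\le\|m\|\big(\epsilon\sqrt{2Dv}+\sqrt{\epsilon Dv}\big).
\]
Suppose $D>0$. Using $v\le\kappa D$, we get $\|m\|^2\le\kappa\epsilon(1+\sqrt{2\epsilon})^2$. As $\epsilon<1/4$, this gives
\[
1=v+\|m\|^2\le\kappa\epsilon\big(1+(1+\sqrt{2\epsilon})^2\big)<4\kappa\epsilon<1,
\]
a contradiction. So $x$ is constant on each block, and hence on $\mathcal G$. With Lemma~\ref{l1}, this proves item i).

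\emph{Step 2: the flow and the Hessian on $\mathcal P$.} This step holds for all gains. The map $(P,\theta)\mapsto(P\mathcal R(\theta_i,e_1))_i$ is a surjective submersion from $SO(3)\times\mathbb T^N$ onto $\mathcal P$. In these variables, $V=(\lambda_2+\lambda_3)V_{\mathrm c}(\theta)$. With $x=Pe_1$, the law \eqref{kin} becomes
\[
\omega_i=\tfrac{k_R}2(\lambda_2+\lambda_3)\sum_{j\in\mathcal N_i}\sin(\theta_i-\theta_j)\,x .
\]
Since $\dot X_i=-\sk{\omega_i}X_i$, the set $\mathcal P$ is invariant. On it, $P$ is constant and $\theta$ follows \eqref{kur} up to a rescaling of time. In particular, critical points of $V_{\mathrm c}$ give critical points of $V$.

Along $e^{t\sk{\xi_i}}X_i$, the second derivative of $1-y_i^\top y_j$ at $t=0$ is
\[
\big((\xi_i-\xi_j)\times y_i\big)^\top\big((\xi_i-\xi_j)\times y_j\big)-(\xi_i\times\xi_j)^\top(y_i\times y_j),
\]
and likewise for the other columns. On $\mathcal P$, write $\xi_i=f_ix+u_i$ with $u_i\perp x$. The vectors $u_k\times y_i$ and $y_i\times y_j$ are parallel to $x$, while $x\times y_i$ and $x\times u_k$ are orthogonal to $x$. So no term mixes $f$ and $u$, and the Hessian is $H_\parallel(f)+H_\perp(u)$. Here $H_\parallel$ is $\lambda_2+\lambda_3$ times the Hessian of $V_{\mathrm c}$. The contribution of the edge $\{i,j\}$ to $H_\perp$ is at least
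\begin{equation}\label{perp}
\lambda_1\big[(1-\epsilon)\|u_i-u_j\|^2-\epsilon\|u_i\times u_j\|\big].
\end{equation}

\emph{Step 3: transverse positivity.} Consider a critical point in $\mathcal P$ and one block. By rotation invariance, constant $\xi$ lie in the kernel of the Hessian of that block. To evaluate its contribution to $H_\perp$, we may therefore assume $\E u=0$. Then \eqref{K} gives
\[
\E\|u\times u'\|\le\E[\|u\|\,\|u-u'\|]\le\sqrt{\kappa/2}\;\E\|u-u'\|^2 .
\]
Since $\epsilon(1+\sqrt{\kappa/2})<1$, the bound \eqref{perp} shows that $H_\perp(u)>0$ unless $u$ is constant. Constant $u$ are tangent to $\mathcal P$. Together with Step 1, this shows that the SOCPs of $V$ are exactly the points of $\mathcal P$ given by SOCPs of $V_{\mathrm c}$. At these points the kernel of the Hessian is tangent to $\mathcal P$. Item ii) follows.

\emph{Step 4: proof of item iii).} Let $p\notin\mathcal A$ be a SOCP, and take the coordinates of (F3) at $p$. Use a quadratic Lyapunov norm for $B(0,0)$. Choose a box $\{\|c\|<r,\|\zeta\|<r\}$, with closure disjoint from $\mathcal A$, in which $\|\zeta\|$ does not increase. A solution stays in the box forever exactly when $c(0)$ belongs to the set $\mathcal C$ of initial values for which the solution of $\dot c=f(c)$ stays in $\{\|c\|<r\}$.

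By Step 3, the center subspace is tangent to $\mathcal P$. So $c|_{\mathcal P}$ is a submersion near $p$. We can thus choose a neighborhood $\mathcal U_p$ of $p$ in the box such that $c$ maps both $\mathcal U_p$ and $\mathcal U_p\cap\mathcal P$ submersively onto the same open set. Put $\mathcal W_p=\mathcal U_p\cap c^{-1}(\mathcal C)$. By Fubini's theorem,
\begin{equation}\label{null}
\mathcal W_p\text{ is null in }SO(3)^N\iff\mathcal C\cap c(\mathcal U_p)\text{ is null}\iff\mathcal W_p\cap\mathcal P\text{ is null in }\mathcal P .
\end{equation}

Cover the SOCPs outside $\mathcal A$ by countably many $\mathcal U_p$. No solution starting in a set $\mathcal W_p$ synchronizes. Conversely, by Lemma~\ref{l1}, almost every nonsynchronizing solution converges to a SOCP outside $\mathcal A$. It therefore lies in one of the $\mathcal W_p$ at some integer time. So $\mathcal A$ is AGAS exactly when all the $\mathcal W_p$ are null. By Steps 2 and 3, the same reasoning applies inside $\mathcal P$: the graph synchronizes on the circle exactly when all the $\mathcal W_p\cap\mathcal P$ are null in $\mathcal P$. Now \eqref{null} proves item iii). \qed

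\section{Proof of Theorem \ref{t2}}\label{a2}
By Lemma~\ref{l1}, it suffices to show that a SOCP is constant on each block. Fix a block, and choose $\pi$ so that $\kappa$ is below the stated threshold.

\emph{Case (c).} Condition \eqref{dom} holds, so it suffices that $V_{\mathrm c}$ be benign. This follows from \cite[Thm.~2.1]{McR}; here is a short proof. At a SOCP of $V_{\mathrm c}$, let $y_i=(\cos\theta_i,\sin\theta_i)$ and $m=\E y$. The optimality conditions and \eqref{K} give $(Ky)_i=\gamma_iy_i$ and $\E\gamma f^2\ge\|\E fy\|^2$ for scalar $f$. Take for $f$ the two coordinates of $y-m$, and use $\E\gamma y=m$. This gives
\[
(1+\|m\|^2)\E\gamma-2\|m\|^2\ge\|\operatorname{Cov}y\|^2\ge\tfrac12(1-\|m\|^2)^2 .
\]
Hence $\E y^\top y'=\E\gamma\ge\|m\|^2+\frac12\Var y$. For $\kappa<2$, \eqref{K} forces $\Var y=0$.

\emph{An inequality for cases (a) and (b).} By a signed singular value decomposition, choose frames in which $M:=\E X=\diag(m_1,m_2,m_3)$. Then $|m_k|\le1$. The matrix $A$ need not be diagonal. Put $s=\|M\|^2$ and $d=\det M$. At each vertex, define
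\[
B=X^\top M=S+\sk v,\quad S=S^\top,\quad h=\tr S,\quad\Phi=(1-h)I+2S,\quad Z=X\Phi .
\]
We have $\cof B=X^\top\cof M$, and
\begin{equation}\label{alg}
s=\|S\|^2+2\|v\|^2,\qquad\sym\cof B=S^2-hS+\tfrac12(h^2-\|S\|^2)I+vv^\top .
\end{equation}
Expanding $\Phi^2$ and using \eqref{alg} shows that $W:=\frac12\Phi^2+2vv^\top$ satisfies
\begin{equation}\label{What}
\hat W=(1+s)I-2\sym\big(X^\top(M+\cof M)\big).
\end{equation}
Let $\Lambda(Y)=\cof(M+Y)-\cof M-\cof Y$, which is linear in $Y$. The identity $\cof(I+B)=I+hI-B^\top+\cof B$ gives $\Lambda(X)=X(hI-B^\top)$. Therefore
\begin{equation}\label{Z}
Z=X+M-\Lambda(X),\qquad\E Z=2(M-\cof M),\qquad \E S=M^2 .
\end{equation}
In particular, $Z$ is an affine function of $X$.

Apply \eqref{second} to the nine fields $w=\frac12\Phi(e_p\times X^\top e_q)$, $p,q\in\{1,2,3\}$, and add the results. These fields satisfy $\sum ww^\top=\frac12\Phi^2\preceq W$. Since $\hat G\succeq0$, the sum of the left sides is at most $\E\tr(\hat GW)=\E\tr(G\hat W)$, which we evaluate by \eqref{What}.

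For the right sides, note that $X\sk wa=T(a,e_p)e_q$, where
\[
T(a,b)=-\tfrac12X\sk a\Phi\sk bX^\top .
\]
For symmetric $\Phi$, we have $\tr(\sk a\Phi\sk b)=-b^\top\hat\Phi a$ and $\psi(\sk a\Phi\sk b)=\frac12\Phi(a\times b)$. As $\hat\Phi=2(I-S)$, this gives
\[
\tr T(a,b)=b^\top(I-S)a,\qquad\psi(T(a,b))=-\tfrac14Z(a\times b).
\]
Split $T$ orthogonally as $\frac13\tr(T)I+\sk{\psi(T)}+T^\circ$, and sum over $p$ and over $a=a_\ell$ with weights $\rho_\ell$. The result is
\begin{equation}\label{master}
(1+s)\E\langle X,X'\rangle_A-2\langle M+\cof M,M\rangle_A\ge\tfrac13\E\langle I-S,I-S'\rangle_A+\tfrac18\E\langle Z,Z'\rangle_{\hat A}+\Xi,
\end{equation}
where $\Xi=\sum_{\ell,p}\rho_\ell\,\E\langle T(a_\ell,e_p)^\circ,T'(a_\ell,e_p)^\circ\rangle$. By \eqref{K}, $\Xi\ge0$.

\emph{Case (a).} By \eqref{K} and \eqref{Z}, the right side of \eqref{master} is at least
\[
\sum_kA_{kk}\Big[\tfrac13(1-m_k^2)^2+\tfrac12(m_i-m_jm_k)^2+\tfrac12(m_j-m_im_k)^2\Big],
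\]
where $\{i,j,k\}=\{1,2,3\}$. The last two terms add up to $\frac12(s-m_k^2)(1+m_k^2)-2d$. Also, $\langle M+\cof M,M\rangle_A=\sum_kA_{kk}(m_k^2+d)$. Rearranging gives
\[
(1+s)\big(\E\langle X,X'\rangle_A-\|M\|_A^2\big)\ge\sum_kA_{kk}(1-m_k^2)\Big(\frac13+\frac s2+\frac{m_k^2}6\Big)\ge\frac{1+s}3\,\E\|X-M\|_A^2 .
\]
If $\kappa<3/2$, then \eqref{K} forces $\E\|X-M\|_A^2=0$. So $X_ia_\ell$ does not depend on $i$. Two of the $a_\ell$ are noncollinear, so $X_i$ does not depend on $i$ either.

\emph{Case (b).} Scale so that $A=I$. By bilinearity, $\Xi=\sum_{k,p}\E\langle T(e_k,e_p)^\circ,T'(e_k,e_p)^\circ\rangle$. Since $-\sum_k\sk{e_k}\Phi\sk{e_k}=\hat\Phi$, we have
\[
\Theta:=\sum_kT(e_k,e_k)^\circ=-XS^\circ X^\top=-(MX^\top)^\circ .
\]
Split the array $(T(e_k,e_p)^\circ)_{k,p}$ into $(\frac13\delta_{kp}\Theta)_{k,p}$ and an orthogonal remainder. Applying \eqref{K} to the remainder gives $\Xi\ge\frac13\E\langle\Theta,\Theta'\rangle$. Thus the right side of \eqref{master} is at least $\E\langle F,F'\rangle$, where
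\[
F=\big(\tfrac1{\sqrt3}(I-S),\ \tfrac12Z,\ \tfrac1{\sqrt3}\Theta\big).
\]
This is an affine function of $X$. Let $F_0$ be its linear part, and define the quadratic form $\mathcal Q(Y)=(1+s)\|Y\|^2-\|F_0Y\|^2$ on $\mathbb R^{3\times3}$.

We claim that $\mathcal Q$ is positive definite. Off the diagonal, $\Lambda(Y)_{ij}=-m_kY_{ji}$. On the diagonal, $\Lambda$ acts by a traceless symmetric $3\times3$ matrix of squared Frobenius norm $2s$. Hence $\|\Lambda(Y)\|^2\le\frac43s\|Y\|^2$. The middle component of $F_0Y$ thus has squared norm at most $(\frac12+\frac23s)\|Y\|^2$. The other two together contribute at most $\frac23\max_km_k^2\,\|Y\|^2\le\frac13(1+s)\|Y\|^2$. So $\mathcal Q(Y)\ge\frac16\|Y\|^2$.

Put $q=\E\mathcal Q(X-M)$ and $r=\sum_km_k^4$. From \eqref{Z} and $\E\Theta=-(M^2)^\circ$,
\[
\|\E F\|^2=\tfrac13(3-2s+r)+\big(s-6d+\tfrac12(s^2-r)\big)+\tfrac13\big(r-\tfrac13s^2\big)=1+\tfrac13s+\tfrac7{18}s^2+\tfrac16r-6d .
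\]
Subtract the means in \eqref{master}, and apply \eqref{K} to $X-M$ with the inner product defined by $\mathcal Q$. This yields
\begin{equation}\label{Gam}
\Big(1-\frac1\kappa\Big)q\ \ge\ \Gamma:=2s+6d+\|\E F\|^2-(1+s)s=1+\tfrac43s-\tfrac{11}{18}s^2+\tfrac16r .
\end{equation}

We now bound $q$ from above. Since $\|Z\|=\|\Phi\|$ and $\|\Theta\|=\|S^\circ\|$,
\[
\|F\|^2=\tfrac74(1-h/3)^2+\tfrac53\|S^\circ\|^2 .
\]
Taking traces in \eqref{alg} gives $\|S^\circ\|^2=\frac12s-\langle X,\cof M\rangle+\frac16h^2$. Since $\E h=s$, Jensen's inequality gives $\E\|F\|^2\ge\frac74-\frac13s+\frac{17}{36}s^2-5d$. Therefore
\[
q=(1+s)(3-s)-\E\|F\|^2+\|\E F\|^2\le\tfrac94+\tfrac83s-\tfrac{13}{12}s^2+\tfrac16r-d .
\]
Using $r\ge s^2/3$, we obtain
\begin{equation}\label{poly}
\tfrac94\Gamma-q\ge\tfrac13s-\tfrac7{24}s^2+\tfrac5{24}r+d\ge\tfrac19(3s-2s^2+9d).
\end{equation}

It remains to show that the last expression is nonnegative. Every rotation has trace at least $-1$. Hence $1+\sum_k\varepsilon_km_k\ge0$ for all signs with $\varepsilon_1\varepsilon_2\varepsilon_3=1$. These four inequalities define the tetrahedron whose vertices are those sign vectors.
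\begin{itemize}
\item If $d<0$, they give $\sum_k|m_k|\le1$. Then $s\le1$, and $|d|=|d|^{1/3}|d|^{2/3}\le s/9$ by the inequality of means. So $3s-2s^2\ge s\ge9|d|$.
\item If $d\ge0$, consider the symmetric matrix with unit diagonal and off-diagonal entries $m_1,m_2,m_3$. It is positive semidefinite at the four vertices, and hence on the tetrahedron. Its determinant gives $s\le1+2d$. Since $3d\le s\le3$, we get $2s^2\le2s+12d\le3s+9d$.
\end{itemize}
By \eqref{Gam} and \eqref{poly}, $(1-1/\kappa)q\ge\frac49q$. If $\kappa<9/5$, then $q=0$, so $X$ is constant. \qed

\section{Proof of Proposition \ref{p1}}\label{a3}
\emph{Item i).} Consider a connected circulant graph on $\mathbb Z_N$, $N\ge5$, with adjacency eigenvalues $\alpha_k$, $k\in\mathbb Z_N$. The twisted state $\theta_i=2\pi i/N$ is critical for $V_{\mathrm c}$. The Hessian there has eigenvalues $\alpha_1-\frac12(\alpha_{k-1}+\alpha_{k+1})$. Suppose that
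\begin{equation}\label{circ}
\alpha_1\ge\alpha_k\quad\text{and}\quad2\alpha_1>\alpha_{k-1}+\alpha_{k+1}\qquad\text{for all }k\ne0 .
\end{equation}
We show that $V$ then has a trap for every $A$.

Use Step 2 of Appendix~\ref{a1} at the critical point $X_i=\mathcal R(\theta_i,e_1)$. By \eqref{circ}, $H_\parallel(f)>0$ for nonconstant $f$. The smallest nonzero Laplacian eigenvalue is $\mu=\alpha_0-\alpha_1$, and $\mathcal Lx=0$, $\mathcal Ly=\mu y$, $\mathcal Lz=\mu z$. Let dots denote derivatives along $e^{t\sk{u_i}}X_i$, and let $\E$ be the uniform average. The columns have unit length, so
\[
H_\perp(u)=\lambda_1\langle\dot x,\mathcal L\dot x\rangle+\lambda_2\langle\dot y,(\mathcal L-\mu)\dot y\rangle+\lambda_3\langle\dot z,(\mathcal L-\mu)\dot z\rangle .
\]
Moreover, $\dot y=-(\dot x^\top y)e_1$ and $\dot z=-(\dot x^\top z)e_1$. Hence
\[
H_\perp(u)\ge\mu N\big[\lambda_1\Var\dot x-\lambda_2(\E\,\dot x^\top y)^2-\lambda_3(\E\,\dot x^\top z)^2\big].
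\]
The fields $y$ and $z$ are orthonormal and have mean zero. By Bessel's inequality, $H_\perp\ge0$. Equality requires $\dot x=\text{const}+c_2y+c_3z$, with $c_k=0$ unless $\lambda_k=\lambda_1$. In that case $u=\text{const}+c_2z-c_3y$. This variation is tangent to the compact orbit $\{(PX_iQ)_i:P,Q\in SO(3),\ QA=AQ\}$, on which $V$ is constant. The orbit is therefore a nondegenerate manifold of local minima, and a thin tubular neighborhood of it is a trap.

For a cycle, $\alpha_k=2\cos(2\pi k/N)$, and \eqref{circ} holds when $N\ge5$.

It remains to satisfy \eqref{circ} with a condition number near $2$. (For the circle, circulant examples were given in \cite[Thm.~3.5]{McR}.) Fix a small $\eta>0$, and let $p(\theta)=\max\{0,1+(1+\eta)\cos\theta\}$. It differs from $1+(1+\eta)\cos\theta$ by at most $\eta$, on an interval of length $O(\sqrt\eta)$. For odd $N$, include each pair of generators $\pm j$ independently with probability $p(2\pi j/N)/3$. By Hoeffding's inequality and a union bound, with positive probability
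\[
\frac{3\alpha_k}N=\mathbf 1_{k=0}+\frac{1+\eta}2\,\mathbf 1_{k=\pm1}+O\big(\eta^{3/2}+\sqrt{\log N/N}\big)\qquad\text{for all }k .
\]
For small $\eta$ and large $N$, the error is below $\eta/8$. Then the graph is connected, \eqref{circ} holds, and $\kappa(\mathcal G)\le(4+\eta)/(2-3\eta)<\kappa_0$.

\emph{Item ii).} Let $A=I$. We join rotations that differ by slightly less than a right angle, first in the continuum and then in a finite sample.

\emph{Step 1: the spectrum.} Let $\mathcal I=[\frac\pi2-2\eta,\frac\pi2-\eta]$, and give $SO(3)$ its Haar probability measure. Let $\mathcal K$ be the operator on $L^2(SO(3))$ that averages over those $X'$ for which the angle $\theta$ of $X^\top X'$ lies in $\mathcal I$. A bar denotes the corresponding average over $\theta$. Let $\mathcal H_k$ be the irreducible representation of dimension $2k+1$. By the Peter--Weyl theorem, $\mathcal K$ is diagonalized by the matrix coefficients of the $\mathcal H_k$, with eigenvalues
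\[
\beta_k=\overline{\left(\frac{\sin((2k+1)\theta/2)}{(2k+1)\sin(\theta/2)}\right)} .
\]
So $\mathcal K$ is compact. As $\eta\to0$, we have $(\beta_1,\beta_2,\beta_3)\to(\frac13,-\frac15,-\frac17)$, and eventually $|\beta_k|<\frac16$ for all $k\ge4$. Fix $\eta$ so small that $\beta_1>\max\{0,\beta_k\}$ for $k\ge2$ and $(1-\inf_k\beta_k)/(1-\beta_1)<\kappa_0$. This is possible because the ratio tends to $9/5$.

\emph{Step 2: the second variation.} For measurable $F:SO(3)\to SO(3)$, let $\mathcal D(F)=\langle F,(I-\mathcal K)F\rangle_{L^2}$. Put $Y=F-\mathrm{id}$. Since $\mathcal K\,\mathrm{id}=\beta_1\mathrm{id}$ and $2\langle\mathrm{id},Y\rangle=-\|Y\|^2$,
\[
\mathcal D(F)-\mathcal D(\mathrm{id})=q(Y):=\langle Y,(\beta_1-\mathcal K)Y\rangle .
\]
Let $\mathcal T$ be the space of $L^2$ tangent vector fields. It has the subspaces $\mathcal T_0=\{X\mapsto\sk uX+X\sk v\}$ and $\mathcal T_1=\{Y_B:X\mapsto B-XB^\top X\}$. We claim that $q\ge0$ on $\mathcal T$, with equality only on $\mathcal T_0$.

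The form $q$ is invariant under $SO(3)\times SO(3)$. As a representation of this group, $\mathcal T\cong\bigoplus_k\mathcal H_k\otimes(\mathcal H_k\otimes\mathcal H_1)$. It contains $\mathcal H_1\otimes\mathcal H_1$ exactly once, namely as $\mathcal T_1$. So $q$ is a multiple of the squared norm on $\mathcal T_1$, and it has no cross terms between $\mathcal T_1$ and its orthogonal complement.

Let $\chi=\tr(X^\top X')=1+2\cos\theta$. Summing over the nine matrix units $B$ gives $\sum_B\langle Y_B(X),Y_B(X')\rangle=3+\chi^2$. Since $\beta_1=\bar\chi/3$,
\[
\sum_Bq(Y_B)=\overline{4\chi-3-\chi^2}=4\,\overline{\cos\theta(1-\cos\theta)}>0 .
\]
So $q$ is positive definite on $\mathcal T_1$.

A tangent field $Y$ satisfies $\langle Y,Y_B\rangle=2\langle Y,B\rangle$. If $Y\perp\mathcal T_1$, it therefore has mean zero. Then $q(Y)\ge0$, with equality only if $Y$ is linear in $X$. Such a field generates linear maps of $\mathbb R^{3\times3}$ that preserve $SO(3)$. The group of all such maps is compact, so it preserves an inner product. Its subgroup $SO(3)\times SO(3)$ acts irreducibly, so that inner product is a multiple of the Euclidean one. Thus $Y$ is a Killing field of $SO(3)$. The Killing fields of a connected three-dimensional manifold span at most six dimensions, so $Y\in\mathcal T_0$. This proves the claim.

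\emph{Step 3: an energy barrier.} Let $\mathcal M=\{X\mapsto PXQ:P,Q\in SO(3)\}$. We claim that there is $c>0$ such that $\mathcal D(F)\ge\mathcal D(\mathrm{id})+cr^2$ whenever $F$ is at a sufficiently small $L^2$ distance $r$ from $\mathcal M$.

Suppose not. By symmetry, there are maps $F_j=\mathrm{id}+Y_j$ whose nearest point in $\mathcal M$ is $\mathrm{id}$, with $r_j=\|Y_j\|\to0$ and $\limsup q(Y_j)/r_j^2\le0$. Pass to a weak limit $Y$ of $Y_j/r_j$. Then $\|Y\|\le1$ and $Y\perp\mathcal T_0$. The field $Y$ is tangent, because $X^\top Y_j+Y_j^\top X=-Y_j^\top Y_j$ is $O(r_j^2)$ in $L^1$. Compactness of $\mathcal K$ gives $\beta_1\le\langle Y,\mathcal KY\rangle$. Hence $Y\ne0$ and $q(Y)\le0$, contradicting Step 2. Fix such an $r\in(0,1)$.

\emph{Step 4: a finite graph.} Partition $SO(3)$ into $N$ cells of equal measure whose diameters tend to $0$, and pick one point in each cell. Join two points if their relative angle lies in $\mathcal I$. Let $\varrho$ be the measure of the set of rotations with angle in $\mathcal I$. The boundary of this set is null. So the degrees are $(1+o(1))\varrho N$ uniformly, and the adjacency step kernel, divided by $\varrho$, converges in $L^2$ to the kernel of $\mathcal K$. Identifying functions on the vertices with step functions, we get
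\[
\Big|\frac{f^\top\mathcal Lf}{\varrho N^2}-\langle f,(I-\mathcal K)f\rangle_{L^2}\Big|\le o(1)\,\|f\|_{L^2}^2
\]
uniformly in $f$. For large $N$, the graph is therefore connected and $\kappa(\mathcal G)<\kappa_0$. Also, $2V/(\varrho N^2)=\mathcal D+o(1)$ uniformly over configurations.

Let $\mathcal O$ consist of the configurations whose step maps are at distance less than $r$ from $\mathcal M$. It is invariant under common rotations. Its closure misses $\mathcal A$, because constant maps are at distance $\sqrt6$ from $\mathcal M$. The sample points themselves form a configuration in $\mathcal O$ with $\mathcal D=\mathcal D(\mathrm{id})+o(1)$. By Step 3, $\mathcal O$ is a trap for large $N$. For this fixed graph, the strict inequality defining a trap persists for $A$ near $I$. \qed

\section{Proof of Theorems \ref{t3} and \ref{t4}}\label{a4}
Let $\bar A=\sum_\ell\bar\rho_\ell a_\ell a_\ell^\top$ and
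\[
U=\tfrac{k_R}2V+\tfrac{k_1}2\tr\big(\bar A(I-R_rR_1^\top)\big).
\]
Let $g\in\mathbb R^{3N}$ stack the vectors $-\phi_i$, so that $\dot U=g^\top\omega$. The law \eqref{kin} is the gradient flow of $U$. The law \eqref{dyn} gives
\[
\mathbf J\dot\omega=-g-\mathbf D\omega,\qquad\mathbf J=\diag(J_1,\dots,J_N),\quad\mathbf D=k_\omega I+\bar k_\omega\mathcal L\otimes I_3 .
\]

\emph{Step 1: the potential.} Let $k_1>0$. In the variables $(R_iR_1^\top)_{i\ge2}$ and $R_rR_1^\top$, the two terms of $U$ depend on separate variables. The second term is the potential of a single edge, which is benign by Theorem~\ref{t2}(a). So $U$ is benign whenever $V$ is. For every $k_1\ge0$, the zero set of $U$ is a nondegenerate manifold of minima, as in Lemma~\ref{l1}. Hence $U\le C\|g\|^2$ near it. Now (F1) and (F2) prove Theorem~\ref{t4}\,i).

\emph{Step 2: a strict Lyapunov function.} Suppose first that $k_\omega=0$, so that $k_1=0$. Then $\sum_ig_i=0$, and $\sum_iJ_i\omega_i$ is conserved. Moreover, $U(RQ)=U(R)$ and $g_i(RQ)=Q^\top g_i(R)$ for $Q\in SO(3)$. If $k_\omega>0$, we take $\Omega=0$. In both cases put
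\[
\eta_i=\omega_i-\Omega,\qquad Q(t)=e^{t\sk\Omega},\qquad\mathbf Q=I_N\otimes Q,\qquad P_i=R_iQ^\top .
\]
Then
\begin{equation}\label{rot}
\dot P_i=P_i\sk{Q\eta_i},\qquad\mathbf J\dot\eta=-g-\mathbf D\eta,\qquad g=\mathbf Q^\top g(P).
\end{equation}
It follows that
\begin{equation}\label{three}
\dot U=g^\top\eta,\qquad\|\dot g\|\le C(\|g\|+\|\eta\|),\qquad\eta^\top\mathbf D\eta\ge c_0\|\eta\|^2,
\end{equation}
where $c_0>0$ and $C$ may depend on $\Omega$. For $k_\omega=0$, the last bound holds because $\eta$ lies in the subspace $\{\sum_iJ_i\eta_i=0\}$, which meets $\ker\mathbf D$ only at $0$.

Let $\sigma^2=\|g\|^2+\|\eta\|^2$, $W_0=U+\frac12\eta^\top\mathbf J\eta$ and $W=W_0+\varepsilon g^\top\mathbf J\eta$. Then $\dot W_0\le0$. For small $\varepsilon>0$, there is $c>0$ with
\begin{equation}\label{strict}
\dot W\le-c_0\|\eta\|^2-\varepsilon\|g\|^2+\varepsilon C'(\|g\|+\|\eta\|)\|\eta\|\le-c\,\sigma^2 .
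\end{equation}

\emph{Step 3: convergence.} Solutions are bounded, so \eqref{strict} and Barbalat's lemma give $\sigma\to0$. Hence $W$ decreases to a limit $U_\infty$, and $U\to U_\infty$. By (F1), $(W-U_\infty)^\vartheta\le C\sigma$ for large $t$. While $W>U_\infty$, this gives
\[
-\tfrac{d}{dt}(W-U_\infty)^{1-\vartheta}\ge c'\sigma .
\]
If $W$ reaches $U_\infty$, then $\sigma=0$ from that time on. In either case $\sigma$ is integrable. By \eqref{rot}, $P$ converges to a critical point $P^*$ of $U$.

If $U(P^*)=0$, Step 1 allows $\vartheta=\frac12$. Then $W$ and $\int_t^\infty\sigma$ decay exponentially. So does $\eta$, because $\|g\|^2\le CU$ makes $W$ comparable to $W_0$ for small $\varepsilon$. This proves Theorem~\ref{t3}\,i).

The function $W_0$ does not increase, and near the desired set it is comparable to the squared distance from that set. Also, $U$ has no small positive critical values. So the desired set is asymptotically stable.

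\emph{Step 4: almost every limit is a SOCP.} The closed loop is complete in both time directions, since $\dot\omega$ grows at most linearly in $\omega$. If $k_\omega>0$, let $\mathcal F$ be its time-one map. If $k_\omega=0$, let $\mathcal F$ be the flow for time $2\pi/\|\Omega\|$ on the invariant open set $\{\Omega\ne0\}$, which has full measure. This map is a diffeomorphism because $\Omega$ is conserved. By Step 3, the iterates of every point converge to a fixed point $(P^*,\mathbf 1_N\otimes\Omega)$.

Suppose that the Hessian $\mathbf H$ of $U$ at $P^*$ has a negative eigenvalue. Keep $\Omega$ fixed, write $P_i=P_i^*e^{\sk{\zeta_i}}$, and linearize \eqref{rot}:
\[
\dot\zeta=\mathbf Q\eta,\qquad\mathbf J\dot\eta=-\tilde g-\mathbf D\eta,\qquad\tilde g=\mathbf Q^\top\mathbf H\zeta .
\]
The relations \eqref{three} hold for $\tilde U=\frac12\zeta^\top\mathbf H\zeta$ and $\tilde g$. So the corresponding quadratic form $\tilde W$ satisfies \eqref{strict}. Since $|\zeta^\top\mathbf H\zeta|\le C\|\mathbf H\zeta\|^2$, we get $\frac d{dt}\tilde W\le-c''|\tilde W|$ with $c''>0$.

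Start from $\eta=0$ and $\zeta^\top\mathbf H\zeta<0$. Then $\tilde W(t)\le\tilde W(0)e^{c''t}<0$, so the linearized solution grows exponentially. Hence the differential of $\mathcal F$ at the fixed point has an eigenvalue of modulus greater than $1$. By (F2), $P^*$ is a SOCP of $U$ for almost every initial condition. If $V$ is benign, Step 1 gives $U(P^*)=0$. This proves Theorem~\ref{t3}\,ii) and Theorem~\ref{t4}\,ii).

\emph{Step 5: traps.} Let $\mathcal O$ be a trap. By invariance, it contains a configuration with $V<\min_{\partial\mathcal O}V$ at which the reference term of $U$ vanishes. The energy is $U$ under \eqref{kin} and $U+\frac12\omega^\top\mathbf J\omega$ under \eqref{dyn}. It does not increase, and it is at least $\frac{k_R}2V$. So all solutions that start near this configuration, with small $\omega$ in the dynamic case, remain in $\mathcal O$. This proves the remaining claims. \qed

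\begin{thebibliography}{99}
\bibitem{BBT} M. Boughellaba, S. Berkane, and A. Tayebi, ``Attitude synchronization on $SO(3)$ for heterogeneous multi-agent systems using vector measurements,'' arXiv:2503.22870.
\bibitem{BT} M. Boughellaba and A. Tayebi, ``Global attitude synchronization for heterogeneous multi-agent systems on $SO(3)$,'' arXiv:2501.11188.
\bibitem{LFT} Y. Li, J. Feng, and A. Tayebi, ``A leader-follower approach for the attitude synchronization of multiple rigid body systems on $SO(3)$,'' arXiv:2601.19086.
\bibitem{ABT} M. Afshari, M. Boughellaba, and A. Tayebi, ``Velocity-free attitude synchronization using vector measurements,'' arXiv:2609.14752.
\bibitem{SS} A. Sarlette and R. Sepulchre, ``Consensus optimization on manifolds,'' \emph{SIAM J. Control Optim.}, vol.~48, 2009.
\bibitem{DeV} L. DeVille, ``Synchronization and stability for quantum Kuramoto,'' \emph{J. Stat. Phys.}, vol.~174, 2019.
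\bibitem{Mar} J. Markdahl, ``Synchronization on Riemannian manifolds: Multiply connected implies multistable,'' arXiv:1906.07452.
\bibitem{TAV} R. Tron, B. Afsari, and R. Vidal, ``Intrinsic consensus on $SO(3)$ with almost-global convergence,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2012.
\bibitem{MTG} J. Markdahl, J. Thunberg, and J. Gon\c{c}alves, ``Almost global consensus on the $n$-sphere,'' \emph{IEEE Trans. Automat. Control}, vol.~63, 2018.
\bibitem{McR} A. D. McRae, ``Benign landscapes for synchronization on spheres via normalized Laplacian matrices,'' arXiv:2503.18801.
\bibitem{LZ} S. Lepsveridze and S. Zhang, ``Graphs with connectivity $3/4-\varepsilon$ are globally synchronizing,'' arXiv:2608.20010.
\bibitem{WB} H. Wu and U. Brandes, ``Benign nonconvexity of synchronization landscape induced by graph skeletons,'' arXiv:2512.21935.
\bibitem{CGM} C. Carvallo, P. Groisman, and D. Mitsche, ``Random $3$-regular graphs are not globally synchronizing,'' arXiv:2610.09135.
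\bibitem{REW} F. Rakoto Endor and I. Waldspurger, ``Benign landscape for Burer--Monteiro factorizations of MaxCut-type semidefinite programs,'' arXiv preprint, 2024.
\bibitem{MB} A. D. McRae and N. Boumal, ``Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs,'' \emph{SIAM J. Optim.}, vol.~34, 2024.
\bibitem{Ling1} S. Ling, ``Local geometry determines global landscape in low-rank factorization for synchronization,'' arXiv:2311.18670.
\bibitem{Ling2} S. Ling, ``Improved global landscape guarantees for low-rank factorization in synchronization,'' arXiv:2601.20292.
\bibitem{HJ} A. Haraux and M. A. Jendoubi, ``Convergence of solutions of second-order gradient-like systems with analytic nonlinearities,'' \emph{J. Differential Equations}, vol.~144, 1998.
\bibitem{HKP} C. Hoffman, M. Kahle, and E. Paquette, ``Spectral gaps of random graphs and applications,'' \emph{Int. Math. Res. Not.}, 2021. Theorem numbers follow the July 2017 version of arXiv:1201.0425.
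\bibitem{Loj} S. {\L}ojasiewicz, ``Sur les trajectoires du gradient d'une fonction analytique,'' \emph{Seminari di Geometria 1982--1983}, Univ. Bologna, 1984.
\bibitem{Lee} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, ``First-order methods almost always avoid strict saddle points,'' \emph{Math. Program.}, vol.~176, 2019.
\bibitem{SSTC} L. P. Shilnikov, A. L. Shilnikov, D. V. Turaev, and L. O. Chua, \emph{Methods of Qualitative Theory in Nonlinear Dynamics, Part I}. World Scientific, 1998.
\end{thebibliography}
\end{document}
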